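\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{{\mathbb R}}
\newcommand{\na}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\title[Precise deviations on the whole line]{Precise deviations on the whole line for high-dimensional models with Gamma type moments}
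\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the logarithm of the absolute determinant of a $p\times p$ matrix from a Laguerre, Jacobi or uniform Gram $\beta$-ensemble ($\beta$ fixed), the GUE or the fixed-trace GUE, or the log-volume of a $p$-dimensional Gaussian, Beta, Beta prime or spherical parallelotope or simplex in $\re^n$. For every $m\ge1$ and all large $p$ we give $m$-term saddle point formulas for the density and both tails of $X$. Their relative error is $O((\log p)^{-1-m/2})$, uniformly over the interior of the support and over the other dimension parameters, and this order is attained. For Laguerre ensembles with $n$ observations we deduce a closed formula, whose relative error is $O(1/(np))$ for large deviations at speed $np$ that stay above a critical level. At that level the lower tail changes form, in a window of width $\sqrt{\log p}$. We determine the profile of this transition and show that it is caused by the smallest eigenvalue.
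\end{abstract}

\maketitle

\section{Introduction}

\noindent
{\it Moments of Gamma type:}
The Mellin transforms of many random determinants and random volumes are ratios of products of Gamma functions, see the survey \cite{Janson}. Eichelsbacher and Knichel \cite{EK} reduced a long list of such models to the function
\begin{equation}\label{L}
L(p,l,\alpha;z)=\sum_{k=1}^p\log\frac{\Gamma(\alpha(k+l)+z)}{\Gamma(\alpha(k+l))}.
\end{equation}
For a sample covariance matrix, $p$ counts the variables, $n=p+l$ the observations, and $\alpha=\beta/2$. Their main theorem expands $L$ for $\Rea z>-\alpha$ and $|z|<\operatorname{const.}\,n^{1/6}$. It extends the case $l=0$, due to Dal Borgo, Hovhannisyan and Rouault \cite{DHR}.
\medskip

\noindent
{\it Precise deviations:}
When $n-p=o(n)$, this expansion gives mod-Gaussian convergence with parameters $t_n=O(\log n)$. The theory of \cite{FMN} then yields tail probabilities up to a factor $1+o(1)$ at distance $xt_n$ from the mean, for fixed $x>-\alpha$, $x\ne0$. Related results for random simplices were obtained by Grote, Kabluchko and Th\"ale \cite{GKT}. Later work sharpened the absolute error in the central limit theorem, see Heiny, Johnston and Prochno \cite{HJP} and Zhao \cite{Zhao}. At speed $np$ with growing $p$, the results we know of are large deviation principles \cite{Rouault,GKT,EK}, which determine only the logarithm of a probability. In particular, Rouault \cite{Rouault} found rate functions with an affine piece on the left. The work closest in aim to ours is that of M\'eliot and Nikeghbali \cite{MN}. They used exponential tilting to go far beyond the mod-Gaussian range for a different model, the characteristic polynomial of the circular $\beta$-ensemble.
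\medskip

\noindent
{\it Saddle points:}
Tilting followed by an Edgeworth expansion goes back to Esscher \cite{Esscher}, see also \cite{BR,JensenBook}. It was applied to determinantal test statistics in \cite{Jensen91,BHB}, and there are related results for subordinators \cite{JP,AST}. For one fixed variable with Gamma type moments, the two ends of the density are described in \cite{Janson}. An estimate that is uniform in both the level and the dimensions meets an obstacle. In the lower tail the saddle point approaches the first pole of the Mellin transform, and the tilted law stops being nearly Gaussian.
\medskip

\noindent
The purpose of this paper is to remove the restrictions on the size of the deviation and on the ratio $p/n$. Our main result is Theorem \ref{MAIN}. For fixed $\beta$, any $m\geq 1$ and all large $p$, it gives the density and both tails, at every level in the interior of the support, with relative error
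$$
O\bigl((\log p)^{-1-m/2}\bigr).
$$
It also gives a local error bound, which is much smaller away from the pole. The theorem applies to the ensembles and volumes for which expansions are derived in \cite{EK}. These include the Beta prime model, for which no mod-$\phi$ convergence is obtained there when $p$ grows. As in \cite{EK}, the GOE and GSE are not covered, and we do not treat varying $\beta$.

The proof has two ingredients. First, if a L\'evy density has an almost decreasing numerator, then one moment of it controls the Esscher expansion, with no further smoothness assumption. Second, the first pole corresponds to one exponential summand, which can be integrated out exactly.

For Laguerre ensembles we derive two explicit consequences. Theorem \ref{closed} is an elementary tail formula, and Corollary \ref{BRcor} deduces from it precise large deviations at speed $np$. Theorem \ref{transition} describes the onset of the affine part of the rate function, and the eigenvalues under the corresponding conditioning.

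\noindent
Section 2 introduces a class of laws containing the models, and Section 3 the tilting estimate. The main theorem is proved in Section 4. Section 5 expands $L$ without an upper bound on $|z|$, and Section 6 applies this to Laguerre ensembles. Section 7 treats the remaining geometric models.

Throughout, $\phi$ and $\Phi=1-\bPhi$ are the standard normal density and distribution function, and $\gamma_s$ is a Gamma variable with shape $s$ and scale $1$. The positive constants $c,C$ may change from line to line.

\section{Classes of models}

\subsection{A class of infinitely divisible laws}
By Malmst\'en's formula, for $s,v>0$ and $z>-s/v$,
\begin{equation}\label{Malm}
\log\frac{\Gamma(s+vz)}{\Gamma(s)}=v\frac{\Gamma'(s)}{\Gamma(s)}\,z+\int_0^\infty(e^{-zt}-1+zt)\,\frac{e^{-st/v}}{1-e^{-t/v}}\,\frac{dt}{t}.
\end{equation}
This suggests describing the models by their L\'evy densities. For $A\geq1$, call a measurable function $h:(0,\infty)\to[0,\infty)$ {\it $A$-decreasing} if $h(t)\le Ah(s)$ whenever $s\le t$. The property is preserved by sums and by multiplication with non-negative non-increasing functions.

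\begin{definition}\label{class}
Let $p\in\na$, $A\ge1$ and $\delta\in(0,1]$. A random variable $X$ belongs to $\GG_p(A,\delta)$ if, for $-a<z<a'$, the function $K(z)=\log\E e^{zX}$ is finite and equals
\begin{equation}\label{K}
\mu z+\int_0^\infty(e^{-zt}-1+zt)e^{-at}(1+q(t))\frac{dt}t+\int_0^\infty(e^{zt}-1-zt)e^{-a't}r(t)\frac{dt}t,
\end{equation}
where $\mu\in\re$ and
\begin{enumerate}
\item[(C1)] $a\ge\delta$, and $e^{2\delta t}q(t)$ is $A$-decreasing;
\item[(C2)] $A^{-1}\min(t^{-2},p^2)\le q(t)\le At^{-2}$ for $0<t\le1$;
\item[(C3)] either $a'=\infty$ and the last integral is absent (the {\it one-sided case}), or $0<a'<\infty$, $r$ is $A$-decreasing and $r\ge p/A$ (the {\it two-sided case}).
\end{enumerate}
\end{definition}

There is no upper bound on $a$, which is the source of the uniformity in $n$.

\subsection{Products of Beta and Gamma variables}
We read $\operatorname{Beta}(s,\infty)$ as the law of $\gamma_s$, and $\operatorname{Beta}(s,0)$ as the point mass at $1$.

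\begin{lemma}\label{betaprod}
Let $Z_j\sim\operatorname{Beta}(a+d_j,b_j)$, $0\le j<p$, be independent, with $b_j\in[0,\infty]$. Suppose that for some $\eta\in(0,1]$
$$
a\ge\eta,\qquad \eta j\le d_j\le j/\eta,\qquad b_0\ge2,\qquad b_j\ge\eta p\quad\text{for }j<p/2 .
$$
Then $\sum_j\log Z_j\in\GG_p(A,\eta/4)$, one-sided, with $A$ depending only on $\eta$.
\end{lemma}

\begin{proof}
By \eqref{Malm}, the representation \eqref{K} holds with
\begin{equation}\label{q}
q(t)=e^{-t}\,\frac{1-e^{-(b_0-1)t}}{1-e^{-t}}+\sum_{j=1}^{p-1}e^{-d_jt}\,\frac{1-e^{-b_jt}}{1-e^{-t}} .
\end{equation}
After multiplication by $e^{\eta t/2}$, each term has the form
$$
e^{-(d-\eta)t}\cdot\frac{1-e^{-bt}}{t}\cdot\frac{te^{-\eta t/2}}{1-e^{-t}},\qquad d\ge\eta .
$$
The first two factors are non-increasing. The third is continuous and positive on $[0,\infty)$ and eventually decreasing, so it is $A$-decreasing. This gives (C1).

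For $t\le1$ we have $q(t)\le(1-e^{-t})^{-1}(1-e^{-\eta t})^{-1}\le Ct^{-2}$. For the lower bound keep the terms with $0\le j<\min(p/2,1/t)$, counting the first term as $j=0$. There are at least $\min(p/2,1/t)$ of them. Each is at least $e^{-1/\eta}(1-e^{-\eta pt/2})/t\ge c\min(p,1/t)$.
\end{proof}

Fix $\alpha=\beta/2>0$. By the Mellin transforms collected in \cite[Section 2]{Rouault} and \cite[Section 2]{EK}, each of the following variables is distributed as a constant multiple of $\prod_jZ_j$. Here $p\le n$, $p\le\min(n_1,n_2)$ and $\nu\ge0$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
variable & $a$ & $d_j$ & $b_j$\\ \hline
Laguerre determinant & $\alpha(n-p+1)$ & $\alpha j$ & $\infty$\\ \hline
Jacobi determinant & $\alpha(n_1-p+1)$ & $\alpha j$ & $\alpha n_2$\\ \hline
Gram determinant & $\alpha(n-p+1)$ & $\alpha j$ & $\alpha(p-1-j+\nu)$\\ \hline
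squared GUE determinant & $1/2$ & $\lceil j/2\rceil$ & $\infty$\\ \hline
the same with fixed trace & $1/2$ & $\lceil j/2\rceil$ & $\frac{p-1}2+\frac jp-\lceil j/2\rceil$\\ \hline
\end{tabular}
\end{center}

The third row with $\nu=0$ is the uniform Gram ensemble. With $\alpha=1/2$ it is the squared volume of the Beta ($\nu>0$) or spherical ($\nu=0$) parallelotope. The first row covers squared moduli of Ginibre determinants and squared volumes of Gaussian parallelotopes and simplices. With a suitable $a\ge1/2$ it also covers the product of the squared positive eigenvalues in the chiral and Bogoliubov--de Gennes ensembles.

Lemma \ref{betaprod} applies to all rows once $p\ge\max(5,1+2/\alpha)$, and to the first row for every $p\ge1$. In each case $\eta$ depends only on $\alpha$.

\section{Exponential tilting and precise deviations}

Let $V$ be a non-constant random variable with
$$
\Lambda(z)=\log\E e^{zV}=\mu z+\int_{\re}(e^{zt}-1-zt)\,k(t)\frac{dt}{|t|},\qquad k\ge0,
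$$
finite on an open interval containing $0$. For $z$ in this interval put
$$
x=\Lambda'(z),\quad \sigma^2=\Lambda''(z),\quad I=zx-\Lambda(z)\ge0,\quad u=z\sigma,\quad \lambda_j=\frac{\Lambda^{(j)}(z)}{\sigma^j},
$$
and
$$
\rho_m=\sigma^{-m-2}\int_\re|t|^{m+1}e^{zt}k(t)\,dt .
$$
The Edgeworth polynomials $P_j$ and densities $g_m$ are defined by
$$
\exp\Bigl(\sum_{j\ge1}\frac{\lambda_{j+2}s^{j+2}}{(j+2)!}\,\epsilon^j\Bigr)=\sum_{j\ge0}P_j(s)\epsilon^j,\qquad g_m(y)=\sum_{j=0}^{m-1}P_j\Bigl(-\frac d{dy}\Bigr)\phi(y).
$$
Thus $g_1=\phi$ and $g_2(y)=\phi(y)(1+\lambda_3(y^3-3y)/6)$. The $m$-term Esscher approximations of the two tails are given by
\begin{align*}
T_m^+[\Lambda](x)&=e^{-I}\int_0^\infty e^{-uy}g_m(y)\,dy\quad\text{if }z\ge0,\\
T_m^-[\Lambda](x)&=e^{-I}\int_{-\infty}^0e^{-uy}g_m(y)\,dy\quad\text{if }z\le0,
\end{align*}
and by $T_m^++T_m^-=1$. For $m=1$, both displayed expressions equal $e^{-I+u^2/2}\,\bPhi(|u|)$.

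A law is self-decomposable when the numerator of its L\'evy density is non-increasing in $|t|$ on each half-line, and this is known to force decay of the characteristic function \cite[Sections 15 and 28]{Sato}. We need a quantitative version.

\begin{proposition}\label{Ess}
Let $m\ge1$, and suppose that $e^{zt}k(t)$ and $e^{-zt}k(-t)$ are $A$-decreasing on $(0,\infty)$. There are $c,C$, depending only on $m$ and $A$, such that $\rho_m\le c$ implies $T_m^\pm>0$ and
$$
\Bigl|\frac{\PP(V>x)}{T_m^+[\Lambda](x)}-1\Bigr|+\Bigl|\frac{\PP(V\le x)}{T_m^-[\Lambda](x)}-1\Bigr|\le C\rho_m .
$$
If in addition $z=0$ and $m=1$, then $(V-x)/\sigma$ has a density bounded by $C$, and its distribution function is within $C\rho_1$ of $\Phi$.
\end{proposition}

\begin{proof}
Put $k_z(t)=e^{z\sigma t}k(\sigma t)$. Then $\pi(dt)=|t|k_z(t)\,dt$ is a probability measure with $\int t^j\,d\pi=\lambda_{j+2}$ and $\int|t|^j\,d\pi=\rho_j$. In particular $\rho_j\le\rho_m^{j/m}$ for $j\le m$. For $\epsilon\in[0,1]$ define
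$$
\Psi_\epsilon(\xi)=-\xi^2\int_\re\int_0^1(1-v)e^{i\epsilon v\xi t}\,dv\,\pi(dt).
$$
Under the tilted measure $e^{zV-\Lambda(z)}d\PP$, the variable $U=(V-x)/\sigma$ has characteristic function $e^{\Psi_1}$. Moreover $\Psi_0(\xi)=-\xi^2/2$, and $\Psi_\epsilon(\xi)=\epsilon^{-2}\Psi_1(\epsilon\xi)$ for $\epsilon>0$.

{\it Step 1: decay.} The function $h(t)=k_z(t)+k_z(-t)$ is $A$-decreasing. Hence $\tilde h(t)=1_{\{t<2\rho_1\}}\inf_{s\le t}h(s)$ is non-increasing, $\tilde h\le h$, and by Markov's inequality
$$
\int_0^\infty t\tilde h(t)\,dt\ge\frac1A\,\pi(|t|<2\rho_1)\ge\frac1{2A}.
$$
Write $\tilde h(t)=\varpi((t,\infty))$ almost everywhere, with a measure $\varpi$ on $(0,2\rho_1]$. Then $\int s^2\,\varpi(ds)\ge1/A$. There is an absolute $c_0>0$ with
$$
\int_0^y\frac{1-\cos t}{t}\,dt\ge c_0\log(1+y^2),\qquad y>0,
$$
because the ratio of the integral to the logarithm is continuous and positive, with limits $1/4$ at $0$ and $1/2$ at $\infty$. Since $\log(1+y)/y$ decreases,
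$$
-\Rea\Psi_1(\xi)\ge\int_0^\infty(1-\cos\xi t)\tilde h(t)\frac{dt}t\ge c_0\int\log(1+\xi^2s^2)\,\varpi(ds)\ge\frac{c_0}A\,\frac{\log(1+4\rho_1^2\xi^2)}{4\rho_1^2}.
$$
The same bound holds for $\Psi_\epsilon$ with $\epsilon\rho_1$ in place of $\rho_1$. Let $c_1=c_0/(A(2m+1))$ and take $c$ so small that $4\rho_1^2\le c_1$. Using the monotonicity of $\log(1+y)/y$ again, we get
\begin{equation}\label{decay}
|e^{\Psi_\epsilon(\xi)}|\le(1+c_1\xi^2)^{-2m-1},\qquad \xi\in\re,\ 0\le\epsilon\le1 .
\end{equation}

{\it Step 2: expansion.} We have $|\partial_\epsilon^j\Psi_\epsilon|\le\rho_m^{j/m}|\xi|^{j+2}$ for $1\le j\le m$. The chain rule gives
$$
|\partial_\epsilon^me^{\Psi_\epsilon}|\le C\rho_m(|\xi|^{m+2}+|\xi|^{3m})\,|e^{\Psi_\epsilon}| .
$$
The Taylor coefficients of $e^{\Psi_\epsilon}$ at $\epsilon=0$ are $e^{-\xi^2/2}P_j(i\xi)$. By Taylor's formula and \eqref{decay}, the difference $\Delta(\xi)=e^{\Psi_1(\xi)}-e^{-\xi^2/2}\sum_{j<m}P_j(i\xi)$ satisfies
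$$
\int_\re(1+|\xi|^{-1})|\Delta(\xi)|\,d\xi\le C\rho_m .
$$
By \eqref{decay}, $U$ has a density $g\le C$. For $v>0$ and $y_0\in\re$, Fourier inversion gives
\begin{equation}\label{Fourier}
\Bigl|\int_0^\infty e^{-vy}(g-g_m)(y_0+y)\,dy\Bigr|\le\frac1{2\pi}\int_\re\frac{|\Delta(\xi)|}{|v+i\xi|}\,d\xi\le\frac{C\rho_m}{1+v}.
\end{equation}
This extends to $v=0$ by dominated convergence, which proves the last assertion.

{\it Step 3: relative error.} By symmetry assume $z\ge0$. Then
$$
\PP(V>x)=e^{-I}\int_0^\infty e^{-uy}g(y)\,dy .
$$
The integral $\int_0^\infty e^{-uy}\phi(y)\,dy$ lies between an absolute positive multiple of $1/(1+u)$ and $1/2$. Also $|g_m(y)-\phi(y)|\le C\rho_m^{1/m}e^{-|y|}$. For small $\rho_m$ it follows that
$$
\frac{e^{-I}}{C(1+u)}\le T_m^+\le\frac34 .
$$
Now \eqref{Fourier} with $v=u$ and $y_0=0$ gives the estimate for $T_m^+$. The estimate for $T_m^-$ follows because the absolute error is the same and $T_m^-\ge1/4$.
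\end{proof}

\section{Main Theorem}

Let $X\in\GG_p(A,\delta)$. We first remove the pole at $z=-a$. We have
$$
\int_0^\infty(e^{-zt}-1+zt)e^{-at}\,\frac{dt}t=\frac za-\log\Bigl(1+\frac za\Bigr).
$$
Therefore the function
$$
K_Y(z)=K(z)+\log(1+z/a)
$$
has the form \eqref{K}, with $q$ in place of $1+q$ and $\mu+1/a$ in place of $\mu$. By (C1) it extends to $-a-2\delta<z<a'$. It is the cumulant generating function of a variable $Y$, and $X$ has the law of $Y-\EE/a$, where $\EE$ is an independent standard exponential variable. Let $Y^*$ have the law of $Y$ tilted by $e^{-aY}$, and put
$$
C_*=\E e^{-aY}=\lim_{z\downarrow-a}\Bigl(1+\frac za\Bigr)e^{K(z)},\qquad K_*(s)=\log\E e^{sY^*}=K_Y(s-a)-K_Y(-a).
$$
Conditioning on $Y$ gives $\PP(X\le x)=\E\min(1,e^{-a(Y-x)})$. Hence, with $\EE$ independent of $Y^*$ and $f$ denoting the density of $X$,
\begin{align}
\PP(X\le x)&=\PP(Y\le x)+C_*e^{ax}\,\PP(Y^*>x)=C_*e^{ax}\,\PP(Y^*+\EE/a>x),\label{id1}\\
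f(x)&=aC_*e^{ax}\,\PP(Y^*>x).\label{id2}
\end{align}

Set $x_0=K_Y'(-a-\delta)$ and $x_+=\lim_{z\uparrow a'}K'(z)$. In the two-sided case $K''(z)\ge pA^{-1}(a'-z)^{-2}$, so $x_+=\infty$. In both cases $K_Y'$ also tends to $x_+$. If $x_+$ is finite, Chernoff's bound shows that $X\le x_+$ almost surely.

For $\Lambda\in\{K,K_Y\}$ define the local error
$$
\varepsilon_m(\Lambda,z)=\frac1{(b\sigma)^m(1+\sigma^2)},\qquad b=1+|a+z|,\quad\sigma^2=\Lambda''(z).
$$
In the two-sided case we add $p^{-m/2}$ to this expression.

\begin{theorem}\label{MAIN}
Let $m\ge1$ and $X\in\GG_p(A,\delta)$. All constants below depend only on $m$, $A$ and $\delta$.
\begin{enumerate}
\item[(a)] Let $x=K'(z)$ with $-a+\delta\le z<a'$. This includes every $x\in[\E X,x_+)$. If $\varepsilon=\varepsilon_m(K,z)\le c$, then
$$
\PP(X>x)=T_m^+[K](x)\,(1+O(\varepsilon)),\qquad\PP(X\le x)=T_m^-[K](x)\,(1+O(\varepsilon)).
$$
\item[(b)] Let $x\in[x_0,x_+)$ and $x=K_Y'(z)$. If $\varepsilon=\varepsilon_m(K_Y,z)\le c$, then
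\begin{align*}
\PP(X\le x)&=\bigl(T_m^-[K_Y](x)+C_*e^{ax}\,T_m^+[K_*](x)\bigr)(1+O(\varepsilon)),\\
f(x)&=aC_*e^{ax}\,T_m^+[K_*](x)\,(1+O(\varepsilon)).
\end{align*}
\item[(c)] For $x\le x_0$,
$$
1-p^{-c}e^{-\delta(x_0-x)}\le\frac{f(x)}{aC_*e^{ax}}\le\frac{\PP(X\le x)}{C_*e^{ax}}\le1 .
$$
\item[(d)] For $p\ge2$ and all $z$ in the ranges of {\rm(a)} and {\rm(b)}, we have $\varepsilon\le C(\log p)^{-1-m/2}$.
\end{enumerate}
In particular, for $p\ge p_0(m,A,\delta)$ these formulas give $f(x)$ and $\PP(X\le x)$ for all $x<x_+$, and $\PP(X>x)$ for all $x\in[\E X,x_+)$, with relative error at most $C(\log p)^{-1-m/2}$.
\end{theorem}

For large $p$ and $x<\E X$, part (a) gives $\PP(X>x)\ge\PP(X>\E X)\ge1/4$. So the upper tail is obtained there with the same uniform accuracy by taking complements.

\begin{lemma}\label{moments}
Let $h$ be $A$-decreasing, $s>0$, and $J_m=\int_0^\infty t^{m+1}e^{-st}h(t)\,dt$. Then $J_m\le Cs^{-m}J_0$. If moreover $h$ satisfies the bounds in {\rm(C2)} and $s\ge\delta$, then
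$$
J_m\le Cs^{-m}\quad(m\ge1),\qquad J_0\ge c\log(1+p^2/s^2).
$$
The constants depend only on $m$, $A$ and $\delta$.
\end{lemma}

\begin{proof}
The part of $J_m$ over $t\le1/s$ is at most $s^{-m}J_0$. The rest is at most $A(m+1)!\,h(1/s)s^{-m-2}$, while $J_0\ge h(1/s)/(2eAs^2)$. This proves the first claim.

Under (C2) we have $h(t)\le C(1+t^{-2})$ for all $t$, so $J_m\le C(s^{-m}+s^{-m-2})\le Cs^{-m}$. Finally, as $\delta/s\le1$,
$$
J_0\ge c\int_0^{\delta/s}\frac{t\,dt}{t^2+p^{-2}}=\frac c2\log\Bigl(1+\frac{\delta^2p^2}{s^2}\Bigr)\ge\frac{c\delta^2}2\log\Bigl(1+\frac{p^2}{s^2}\Bigr).
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
We check the assumptions of Proposition \ref{Ess}, for $V=X$ in (a) and for $V=Y$ in (b). On the negative half-line the tilted numerator is $e^{-zt}k(-t)=e^{-st}h(t)$, where
$$
s=a+z,\quad h=1+q\quad\text{in (a)},\qquad\quad s=a+z+2\delta,\quad h=e^{2\delta t}q\quad\text{in (b)}.
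$$
In both cases $s\ge\delta$ and $cb\le s\le2b$. Also $h$ is $A$-decreasing and satisfies (C2) after enlarging $A$ by an absolute factor. Since $J_0\le\sigma^2$, Lemma \ref{moments} gives
\begin{equation}\label{sigma}
J_m\le Cb^{-m}\min(1,\sigma^2),\qquad\sigma^2\ge c\log(1+p^2/b^2).
\end{equation}
In the two-sided case the tilted numerator on the positive half-line is $e^{-s't}r(t)$ with $s'=a'-z>0$, and it is $A$-decreasing. Its integrals $J_m'$ satisfy $\sigma^2\ge J_0'\ge p/(As'^2)$. Hence
$$
J_m'\le Cs'^{-m}J_0'\le Cp^{-m/2}\sigma^{m+2}.
$$
Altogether
\begin{equation}\label{rhoeps}
\rho_m\le C\varepsilon_m(\Lambda,z).
\end{equation}

Part (a) now follows from Proposition \ref{Ess}. For (b), note that $Y^*$ tilted by $a+z$ has the same law as $Y$ tilted by $z$. The proposition therefore applies to both $\PP(Y\le x)$ and $\PP(Y^*>x)$, with the same $\rho_m$. Insert the results into \eqref{id1} and \eqref{id2}. All terms are positive, so the relative error is preserved.

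The last two inequalities in (c) follow from \eqref{id1} and \eqref{id2}. For the first one, Chernoff's bound and $x_0=K_*'(-\delta)$ give
$$
\PP(Y^*\le x)\le e^{K_*(-\delta)+\delta x}=e^{-\delta(x_0-x)}\exp\bigl(K_*(-\delta)+\delta K_*'(-\delta)\bigr).
$$
Since $K_*(0)=0$, the last exponent equals $-\delta^2K_*''(v)/2$ for some $v\in[-\delta,0]$. By \eqref{sigma} with $b\le2$, it is at most $-c\log p$.

For (d) use \eqref{sigma} again. If $b\le\sqrt p$, then $\sigma^2\ge c\log p$. If $b\ge\sqrt p$, then $b^2\sigma^2\ge cp$, because $b^2\log(1+p^2/b^2)$ increases in $b$. Either bound implies (d).
\end{proof}

\begin{proposition}\label{optimal}
Fix $m\geq1$ and $\beta>0$. For the Laguerre ensemble and large $p$, the supremum over $x$ of the relative error of the density formula in {\rm(b)} is at least $c(\log p)^{-1-m/2}$, for every $n\ge p$. For $n=p$ the same holds for the upper tail in {\rm(a)}.
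\end{proposition}

\begin{proof}
Take $\Lambda=K_*$ in the first case and $\Lambda=K$ in the second, and consider tilts $z\in[0,1]$. Besides (C2) we have $q(t)\le p/(1-e^{-t})$. Hence $\sigma^2\asymp\log p$, and $|\Lambda^{(j+2)}(z)|=J_j\asymp1$ for each $j\ge1$. Thus $|\lambda_{j+2}|\asymp\sigma^{-j-2}$, and $P_m(s)$ equals $\lambda_{m+2}s^{m+2}/(m+2)!$ plus a polynomial with coefficients $O(\sigma^{-m-4})$.

By uniqueness of Laplace transforms, there is $u_0>0$ with $\int_0^\infty e^{-u_0y}\phi^{(m+2)}(y)\,dy\ne0$. For large $p$ we can choose $z\in[0,1]$ with $z\sigma=u_0$. At this point $|T_{m+1}^+/T_m^+-1|\asymp\sigma^{-m-2}$, whereas $T_{m+1}^+$ has relative error $O(\sigma^{-m-3})$.
\end{proof}

\section{The key asymptotics}

To make Theorem \ref{MAIN} explicit at speed $np$, we need $L$ for $z$ of order $n$. We express it through a logarithm of the double Gamma function. The expansion of that function is classical \cite{Barnes,BK}. We derive the form we need, since the proof is short. From now on constants may depend on $\alpha$. Put
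$$
a=\alpha(l+1),\quad n=p+l,\quad N=n+\frac12-\frac1{2\alpha},\quad Q=\frac{1+\alpha}2,\quad\chi=\frac{1+\alpha^2}{24\alpha},
$$
so that $a+\alpha p=\alpha N+Q$. Near $t=0$ write
$$
w(t)=\frac{t^2}{4\sinh(t/2)\sinh(\alpha t/2)}=\sum_{k\ge0}w_kt^{2k},\qquad w_0=\frac1\alpha,\quad w_1=-\chi .
$$
For $M\ge2$ and $\Rea B>0$ define
\begin{align*}
F_M(B)&=\frac{B^2}{2\alpha}\log B-\frac{3B^2}{4\alpha}+\frac B{2\alpha}\log(2\pi)-\chi\log B-\sum_{k=2}^{M-1}\frac{(2k-3)!\,w_k}{B^{2k-2}},\\
R_M(B)&=-\int_0^\infty e^{-Bt}\Bigl(w(t)-\sum_{k<M}w_kt^{2k}\Bigr)\frac{dt}{t^3}.
\end{align*}
The sum $F(B+Q):=F_M(B)+R_M(B)$ does not depend on $M$.

\begin{theorem}\label{key}
For $i\ge0$ and $\Rea B>0$ we have $|R_M^{(i)}(B)|\le C_{M,i}|B|^{2-2M-i}$. The function $F$ extends holomorphically to the right half-plane, with $F(s+\alpha)-F(s)=\log\Gamma(s)$. For all $p\ge1$ and $l\ge0$ with $n\ge1/\alpha$, and all $z$ with $\Rea z>-\min(a,\alpha N/2)$,
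$$
L(p,l,\alpha;z)=F_M(\alpha N+z)-F_M(\alpha N)-F(a+z)+F(a)+O\Bigl(\frac{\min(|z|,n)}{n^{2M-1}}\Bigr).
$$
The implied constant depends only on $\alpha$ and $M$.
\end{theorem}

\begin{proof}
In the sector $|\arg t|\le\pi/4$, the bracket in the definition of $R_M$ is holomorphic and $O(|t|^{2M})$. Rotate the path to $\arg t=-\frac12\arg B$, where $\Rea(Bt)\ge|Bt|/\sqrt2$. This gives the bound on $R_M^{(i)}$.

Differentiating three times, we obtain for $\Rea s>Q$
$$
F'''(s)=\int_0^\infty e^{-(s-Q)t}w(t)\,dt=\int_0^\infty\frac{t^2e^{-st}\,dt}{(1-e^{-t})(1-e^{-\alpha t})}.
$$
By \eqref{Malm}, $F(s+\alpha)-F(s)-\log\Gamma(s)$ is therefore a polynomial. Put $s=y+\frac12$ and let $y\to\infty$. Then
\begin{align*}
F(s+\alpha)-F(s)&=\frac1\alpha\int_{y-\alpha/2}^{y+\alpha/2}(v\log v-v)\,dv+\frac12\log(2\pi)+o(1)\\
&=y\log y-y+\frac12\log(2\pi)+o(1).
\end{align*}
By Stirling's formula the polynomial tends to $0$, so it vanishes. The functional equation extends $F$ to $\Rea s>0$, and \eqref{L} telescopes to
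$$
L=F(\alpha N+Q+z)-F(\alpha N+Q)-F(a+z)+F(a).
$$
On the segment from $\alpha N$ to $\alpha N+z$ the real part is at least $\alpha n/4$. The bounds for $R_M$ and $R_M'$ now give the error term.
\end{proof}

As in the main theorem of \cite{EK}, the part depending only on $l$ is kept exact. The condition $|z|<\operatorname{const.}\,n^{1/6}$ is no longer needed. The error $O((|z|+|z|^2)/n)$ of that theorem becomes $O(\min(|z|,n)/n^3)$ already for $M=2$.

We shall use the following form. Let
$$
S(s)=\sum_{j=0}^{p-1}\log\Gamma(s+\alpha j),\qquad H(B)=\frac1\alpha\int_B^{B+\alpha p}(v\log v-v)\,dv .
$$
Since $S(s)=F(s+\alpha p)-F(s)$, we have for $B>0$
\begin{equation}\label{SH}
S(B+Q)=H(B)+\frac p2\log(2\pi)-\chi\log\Bigl(1+\frac{\alpha p}B\Bigr)+R_2(B+\alpha p)-R_2(B).
\end{equation}

\section{Random matrix ensembles}

By Section 2, Theorem \ref{MAIN} applies to all ensembles in the table. We work out the $\beta$-Laguerre ensemble $W_{n,p}$. Its eigenvalues, divided by $2$ and ordered as $0<\mu_1<\dots<\mu_p$, have density proportional to
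\begin{equation}\label{Lag}
\prod_{i=1}^p\mu_i^{a-1}e^{-\mu_i}\prod_{i<j}(\mu_j-\mu_i)^{2\alpha},\qquad a=\alpha(n-p+1).
\end{equation}
Put $X=\sum_i\log\mu_i=\log\det W_{n,p}-p\log2$. Then $K(z)=L(p,n-p,\alpha;z)=S(a+z)-S(a)$.

\subsection{A closed formula}
We parametrise the level by a number $B>0$, setting
$$
x=H'(B)=\frac1\alpha\int_B^{B+\alpha p}\log v\,dv,\qquad\zeta=B+Q-a,\qquad\tau^2=H''(B)=\frac1\alpha\log\Bigl(1+\frac{\alpha p}B\Bigr).
$$

\begin{theorem}\label{closed}
There is $B_0=B_0(\beta)$ such that the following holds uniformly for $1\le p\le n$, $B\ge B_0$ and $|\zeta|\tau\ge1$. The probability $\PP(X>x)$ if $\zeta>0$, and $\PP(X\le x)$ if $\zeta<0$, equals
$$
\frac{(2\pi)^{(p-1)/2}}{\prod_{j=0}^{p-1}\Gamma(a+\alpha j)}\;\frac{e^{H(B)-\zeta x}}{|\zeta|\,\tau\,(1+\alpha p/B)^{\chi}}\;\Bigl(1+O\Bigl(\frac1{\zeta^2\tau^2}+\frac1{B\min(B,p)}\Bigr)\Bigr).
$$
\end{theorem}

\begin{proof}
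Let $\theta=\min(1,p/B)$. Then $\tau^2\ge c\theta$, and so
\begin{equation}\label{Btau}
B^2\tau^2\ge cB\min(B,p)\ge cB .
\end{equation}
Put $G(v)=S(v+Q)-H(v)$. For $|v-B|\le1$, formula \eqref{SH} and Theorem \ref{key} give
$$
|G'(v)|\le C\theta/B,\qquad|G''(v)|\le C\theta/B^2,\qquad|H'''(v)|\le C\theta/B .
$$
Consequently $K'(\zeta)=x+O(\theta/B)$, and
$$
K''(z)=\tau^2\bigl(1+O(|z-\zeta|/B+B^{-2})\bigr)\qquad\text{for }|z-\zeta|\le1 .
$$
For large $B_0$, the solution of $K'(z)=x$ therefore satisfies $|z-\zeta|\le C\theta/(B\tau^2)\le C/B$. It follows that
$$
\sigma=\tau(1+O(B^{-2})),\qquad -I=K(\zeta)-\zeta x+O(B^{-2}),\qquad\Bigl|\frac z\zeta-1\Bigr|\le\frac C{B\tau\cdot|\zeta|\tau}.
$$
By \eqref{Btau} the last bound is at most $1/2$ for large $B_0$. In particular, $z$ and $\zeta$ have the same sign.

Apply Theorem \ref{MAIN}(a) with $m=2$. Its error is $O((B\tau)^{-2})$, and $|\lambda_3|\le\rho_1\le C/(B\tau)$ by \eqref{rhoeps}. Since $g_2(y)=(2\pi)^{-1/2}+O(y^2+|\lambda_3y|)$, the relevant approximation $T_2^\pm$ equals
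$$
\frac{e^{-I}}{\sqrt{2\pi}\,|u|}\bigl(1+O(u^{-2}+|\lambda_3/u|)\bigr),\qquad u=z\sigma .
$$
Insert $K(\zeta)=S(B+Q)-S(a)$ and \eqref{SH}, whose last two terms are $O(B^{-2})$. All relative errors are $O((\zeta\tau)^{-2}+(B\tau)^{-2}+B^{-2})$, and \eqref{Btau} completes the proof.
\end{proof}

\begin{corollary}\label{BRcor}
Fix $\epsilon>0$. If $B\ge\epsilon n$, $|\zeta|\ge\epsilon n$ and $n$ is large, the relative error in Theorem \ref{closed} is $O(1/(np))$, uniformly in $1\le p\le n$.

In particular, let $\kappa=p/N\le1-\epsilon$, $\vartheta\ge\kappa-1+\epsilon$ and $|\vartheta|\ge\epsilon$, and put
$$
x=p\log(\beta N)+N\int_{1-\kappa}^1\log(v+\vartheta)\,dv,\qquad\mathcal I=\int_{1-\kappa}^1\Bigl(\vartheta-v\log\Bigl(1+\frac\vartheta v\Bigr)\Bigr)dv .
$$
Then $\PP(\log\det W_{n,p}>x)$ if $\vartheta>0$, and $\PP(\log\det W_{n,p}\le x)$ if $\vartheta<0$, equals
$$
\Bigl(\frac{1-\kappa+\vartheta}{(1-\kappa)(1+\vartheta)}\Bigr)^{\chi}\,\frac{\exp(-\frac\beta2N^2\mathcal I)}{N|\vartheta|\sqrt{\pi\beta\log\frac{1+\vartheta}{1-\kappa+\vartheta}}}\,\Bigl(1+O\Bigl(\frac1{np}\Bigr)\Bigr).
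$$
The constants depend only on $\beta$ and $\epsilon$.
\end{corollary}

\begin{proof}
We have $B\le|\zeta|+a\le C|\zeta|$. By \eqref{Btau}, both $\zeta^2\tau^2$ and $B\min(B,p)$ are at least $cnp$. This proves the first claim.

For the second, let $B_a=a-Q=\alpha N(1-\kappa)$ and take $\zeta=\alpha N\vartheta$, so that $B=B_a+\zeta$. Evaluate $S(a)$ by \eqref{SH} at $B_a$, with error $O(n^{-2})$. It remains to note that
$$
\zeta H'(B)-H(B)+H(B_a)=\frac1\alpha\int_{B_a}^{B_a+\alpha p}\bigl(\zeta-v\log(1+\zeta/v)\bigr)dv=\alpha N^2\mathcal I .
$$
\end{proof}

\begin{remark}
When $p/n$ has a limit in $(0,1)$, this rate differs from the one printed in the corresponding large deviation corollary of \cite[Section 6.1]{EK}. The computation there uses Stirling's formula for a fixed shift, while the shift is of order $n$.
\end{remark}

\subsection{The transition in the lower tail}
From $K(z)=S(a+z)-S(a)$ and $s\Gamma(s)=\Gamma(1+s)$ we read off
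$$
C_*=\frac{\prod_{j=1}^{p-1}\Gamma(\alpha j)}{a\prod_{j=0}^{p-1}\Gamma(a+\alpha j)},\qquad Y^*\overset d=\log\gamma_1+\sum_{j=1}^{p-1}\log\gamma_{\alpha j},
$$
with independent summands. The law of $Y^*$ does not depend on $n$. Put
$$
x_p=p\log(\alpha p)-p-\Bigl(\frac12+\frac1\beta\Bigr)\log p,\qquad t_p=\frac2\beta\log p .
$$
The expansions $(\log\Gamma)'(s)=\log s-1/(2s)+O(s^{-2})$ and $(\log\Gamma)''(s)=1/s+O(s^{-2})$ give
\begin{equation}\label{meanvar}
\E Y^*=x_p+O(1),\qquad\operatorname{Var}Y^*=t_p+O(1).
\end{equation}
For $n=p$ they also give $x_p=\E X-\alpha t_p+O(1)$, so $x_p$ is the lower end of the mod-Gaussian range of \cite{DHR,EK}. An error function is the usual outcome when a saddle point meets a pole \cite{Bleistein}. Here it also describes the eigenvalues.

\begin{theorem}\label{transition}
Fix $\beta>0$ and let $x=x_p+y\sqrt{t_p}$.
\begin{enumerate}
\item[(a)] Uniformly in $y\in\re$ and $n\ge p\ge2$,
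$$
\PP(X\le x)=C_*e^{ax}\bigl(\bPhi(y)+O((\log p)^{-1/2})\bigr).
$$
\item[(b)] Let $d(x)$ be the total variation distance between the law of the $p-1$ largest eigenvalues of $W_{n,p}$ given $X=x$, and the law of the eigenvalues of $W_{p,p-1}$. Then $d(x)\le\PP(Y^*\le x)$ for all $x$ and all $n\ge p\ge2$. For fixed $y$ we have $d(x)\to\Phi(y)$ as $p\to\infty$, uniformly in $n\ge p$.
\end{enumerate}
\end{theorem}

Below the window, the $p-1$ largest eigenvalues thus asymptotically stop responding to the conditioning. Any further decrease of the determinant is absorbed by the smallest one.

\begin{proof}
(a) We may assume that $p$ is large. Apply the last assertion of Proposition \ref{Ess} to $Y^*$, using \eqref{rhoeps}, Theorem \ref{MAIN}(d) and \eqref{meanvar}. It shows that $Y^*$ has a density bounded by $C(\log p)^{-1/2}$, and that
\begin{equation}\label{Ystar}
\PP(Y^*>x)=\bPhi(y)+O((\log p)^{-1/2})
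\end{equation}
uniformly in $y$. Adding $\EE/a$ changes this probability by at most $Ca^{-1}(\log p)^{-1/2}$. Since $a\geq\alpha$, the claim follows from \eqref{id1}.

(b) Let $\QQ$ be the law \eqref{Lag} for the $p-1$ points $\mu_2,\dots,\mu_p$, with $2\alpha$ in place of $a$. It corresponds to $W_{p,p-1}$. In \eqref{Lag} substitute $\mu_1=e^x/\prod_{i\ge2}\mu_i$. The joint law of $X$ and $(\mu_2,\dots,\mu_p)$ becomes a constant multiple of $e^{ax}D_x\,dx\,d\QQ$, where
$$
D_x=e^{-\mu_1}\prod_{i\ge2}\Bigl(1-\frac{\mu_1}{\mu_i}\Bigr)_+^{2\alpha}\in[0,1].
$$
By \eqref{id2}, the continuous functions $\E_\QQ D_x$ and $\PP(Y^*>x)$ are proportional. Both tend to $1$ as $x\to-\infty$, so they are equal. Call their common value $\upsilon(x)$. The conditional law has density $D_x/\upsilon(x)$ with respect to $\QQ$, and hence
$$
1-d(x)=\E_\QQ\min\bigl(1,D_x/\upsilon(x)\bigr)\ge\E_\QQ D_x=\upsilon(x).
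$$
This is the first claim.

As a function of $\mu_1\geq0$ with values in $[0,\infty]$, $-\log D_x$ is convex and vanishes at $0$. So $D_x^s\le D_{x+\log s}$ for $0<s<1$. Using $\min(1,v)\le v^s$ we obtain
$$
1-d(x)\le\upsilon(x)^{-s}\,\upsilon(x+\log s).
$$
Neither bound depends on $n$. By \eqref{Ystar}, the lower bound tends to $\bPhi(y)$ and the upper bound to $\bPhi(y)^{1-s}$. Let $s\downarrow0$.
\end{proof}

\begin{remark}
For fixed $p$ and $n\to\infty$ the profile is not Gaussian. The density of $Y^*$ is bounded by the supremum of that of $\log\gamma_1$, which is $1/e$. So \eqref{id1} gives $\PP(X\le x)=C_*e^{ax}\,\PP(Y^*>x)(1+O(1/n))$, uniformly for $x$ bounded above.
\end{remark}

\section{Random parallelotopes and simplices}

Let $VP_{n,p}$ and $VS_{n,p}$ be the volumes of the parallelotope spanned by $p$, and of the simplex spanned by $p+1$, independent points in $\re^n$. In the Beta model the points have density proportional to $(1-|x|^2)^{(\nu-2)/2}$ on the unit ball. In the Beta prime model the density is proportional to $(1+|x|^2)^{-(n+\nu)/2}$. Here $\nu>0$, and the spherical model corresponds to the Beta model with $\nu=0$.

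\begin{theorem}\label{geom}
There are absolute constants $A$ and $\delta$ such that $\log VP_{n,p}^2$ and $\log VS_{n,p}^2$ belong to $\GG_p(A,\delta)$ for all $5\le p\le n$, in the Gaussian, Beta, spherical and Beta prime models. Hence Theorem \ref{MAIN} holds for them with constants depending only on $m$, uniformly in $n$ and $\nu$.
\end{theorem}

\begin{proof}
The Gaussian model and the Beta and spherical parallelotopes were treated in Section 2. For the rest we use the moment formulas of Mathai and Miles, as stated in \cite[Theorems 2.2 and 2.3]{GKT}. Put $\omega(y)=(e^y-1)^{-1}-y^{-1}$, which lies in $(-\frac12,0)$ for $y>0$.

{\it Beta and spherical simplices.} With $s=(n+\nu)/2$,
$$
\E(p!\,VS_{n,p})^{2z}=\E(VP_{n,p})^{2z}\,\frac{\Gamma(s)}{\Gamma(s+z)}\,\frac{\Gamma((p+1)s-p+(p+1)z)}{\Gamma((p+1)s-p+pz)}.
$$
Let $q_0$ be the function \eqref{q} of the parallelotope, and let $d=s-1-a=(p+\nu-3)/2$. Then $d\ge p/5\ge1$. By \eqref{Malm}, the representation \eqref{K} holds with $q=q_0+q_1+q_2$, where
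\begin{align*}
q_1(t)&=e^{-dt}\Bigl(\frac1{e^{t/(p+1)}-1}-\frac1{e^{t/p}-1}-\frac1{e^t-1}\Bigr),\\
q_2(t)&=e^{-dt}\,\frac{1-e^{-(s-1)t/p}}{t}\cdot\frac t{e^{t/p}-1}.
\end{align*}
The bracket in $q_1$ is non-negative because $y/(e^y-1)$ decreases. It equals $\omega(t/(p+1))-\omega(t/p)-\omega(t)\le1$. Thus $0\le q_1\le e^{-t}\le q_0$, and $q_0+q_1$ satisfies (C1) and (C2) with $2A$ in place of $A$. For $\delta\le1/2$ the function $e^{2\delta t}q_2$ is non-increasing, and $0\le q_2(t)\le pt^{-1}e^{-pt/5}\le5t^{-2}$. So $q$ satisfies (C1) and (C2).

{\it Beta prime model.} The moments $\E(VP_{n,p})^{2z}$ equal
$$
e^{L(p,n-p,1/2;z)}\Bigl(\frac{\Gamma(\nu/2-z)}{\Gamma(\nu/2)}\Bigr)^p .
$$
Hence \eqref{K} holds with the function $q$ of the Laguerre ensemble, $a'=\nu/2$ and $r(t)=p/(1-e^{-t})$. This $r$ satisfies (C3). For $p!\,VS_{n,p}$ there is the additional factor
$$
\frac{\Gamma(\nu/2-z)}{\Gamma(\nu/2)}\,\frac{\Gamma((p+1)\nu/2-pz)}{\Gamma((p+1)\nu/2-(p+1)z)} .
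$$
By \eqref{Malm}, it changes $r$ to
$$
r(t)=\Bigl(p+(p+1)\omega(t)-\omega\Bigl(\frac t{p+1}\Bigr)\Bigr)+\frac{e^{-\nu t/(2p)}}{1-e^{-t/p}} .
$$
The bracket lies between $(p-1)/2$ and $p+\frac12$, and the last term is positive and decreasing. This gives (C3).
\end{proof}

\end{document}
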